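# Undetectable hacking of randomized transmission policies without a back channel: an attack and a lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what an eavesdropper can gain by reprogramming a sensor's transmission policy when the intrusion must leave no statistical trace. The sensor sends Kalman estimates of an unstable linear Gaussian plant over i.i.d. packet-dropping channels. Its transmission probability depends on the truncated time since the last acknowledgment. The malware reads the measurements and shares an unlimited random key with the eavesdropper. It receives nothing from the eavesdropper, alters no packet, and must exactly preserve the joint law of the plant, transmissions, receptions and acknowledgments.

We construct such a hack that can turn an infinite average error into a finite one, and we prove a lower bound against all such hacks. The two match, except at no more than one interception probability, when every eigenvalue has modulus either equal to the spectral radius $\rho$ or less than $\rho^{1/3}$. The resulting threshold is not determined by $\rho$ alone. For an arbitrary unstable spectrum, and a policy that gives the legitimate estimator a stability margin, the secrecy threshold survives these hacks if and only if the policy is deterministic.

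**Index Terms:** remote state estimation, eavesdropping, stealthy attack, subliminal channel, large deviations.

## I. Introduction

Wireless sensors expose the state of a cyber-physical system to anyone within radio range. For an unstable plant, the transmission schedule offers some protection. It can keep the expected error of the legitimate estimator bounded while that of an eavesdropper diverges, a property called perfect secrecy. Tsiamis et al. [1] obtained it by withholding packets at random, and Leong et al. [2] by a threshold rule driven by acknowledgments (ACKs). Later work studied the detection of attacks on the ACKs [3] and encodings that need no ACKs [4].

These defenses trust the sensor. Lu, Quevedo, Gupta and Dey [5] removed that assumption and asked how much an adversary can learn by secretly replacing the scheduling rule. Their adversary reports its own receptions to the sensor over a back channel. The malicious policy depends on two holding times, and it may move the law of the legitimate arrivals by a positive Kullback–Leibler tolerance. Both features are potential evidence of the intrusion. If both are removed, policies based on holding times gain nothing.

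This work shows that an intrusion can still be profitable in that situation. We let the malware read the measurements and share a key with the eavesdropper. In return, the eavesdropper never transmits, and an auditor who sees the entire plant trajectory and every transmission, reception and ACK must find exactly the nominal law. The eavesdropper's outages then have their nominal distribution. The malware can only choose which outages coincide with correct guesses of the state.

Several earlier ideas are related. Hiding a keyed message in the randomness of a protocol goes back to Simmons [6]. Bellare et al. [7] showed that randomized encryption can be subverted undetectably and proposed deterministic schemes as a defense. Herzberg and Kfir [8] built a covert channel from sensor noise. Event-triggered estimation and control exploit the information carried by silence and timing [9]–[11], using schedules that depend visibly on the plant. To our knowledge, the effect of an exactly undetectable schedule on mean-square boundedness has not been determined. Our construction borrows the rank transform of posterior matching [12], lattice binning [13], and Laplace's forecaster and the method of types [14]. The lower bound uses a volume argument of the kind found in data-rate theorems [15].

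All results concern keyed, exactly undetectable hacks without a back channel. The contributions are the following.

- We construct a hack that keeps the adversary's expected error bounded whenever an explicit exponent is negative (Theorem 3). We prove that the error grows exponentially under every hack whenever a companion exponent is positive (Theorem 4).
- The conditions match when every eigenvalue has modulus $\rho$ or less than $\rho^{1/3}$ (Corollary 6). For such plants, with constant transmission probability $\tau$ and interception probability $\lambda_e$, the classical tracking condition $\rho^2(1-\tau\lambda_e)<1$ is replaced by $\rho^{2\alpha}(1-\tau+\tau(1-\lambda_e)^\alpha)<1$ or $\alpha\le0$, for an explicit $\alpha\le1$.
- For every unstable spectrum, a hack can at most triple the critical value of $\log\rho$ (Corollary 5). If the legitimate estimator has a stability margin, the secrecy threshold is unchanged exactly for deterministic policies (Theorem 7).

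Section II gives the model, and Section III treats the system before the intrusion. Section IV constructs the hack. Section V gives the lower bound and its consequences for design. Section VI contains an example and Section VII concludes. The longer proofs are in the appendices.

*Notations:* Logarithms are natural. For state vectors, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the induced matrix norm. Eigenvalues are counted with algebraic multiplicity. The binary Kullback–Leibler divergence is $d(q\|\tau)$. The letter $c$ denotes positive constants that do not depend on time and may change between occurrences.

## II. Problem formulation

### A. System model

The plant and the measurements are
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k .$$
The noises are independent, white, zero-mean and Gaussian, with covariances $Q\ge0$ and $R>0$. We assume that $(C,A)$ is observable, $(A,\sqrt Q)$ is controllable, and $A$ has spectral radius $\rho>1$.

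The sensor runs a Kalman filter in steady state, with error covariance $\bar P$. Write $f(X)=AXA^\top+Q$. The local estimate satisfies
$$\hat x^s_k=A\hat x^s_{k-1}+\xi_k, \tag{1}$$
where the $\xi_k$ are i.i.d. Gaussian with covariance $f(\bar P)-\bar P$, and $\xi_k$ is independent of the earlier measurements. Time $0$ counts as an acknowledged reception for all parties.

Let $\nu_k=1$ if the sensor sends $\hat x^s_k$, and $\nu_k=0$ otherwise. Let $\gamma_k,\gamma^a_k,\gamma^e_k$ be i.i.d. Bernoulli sequences with means $\lambda,\lambda_a,\lambda_e$, independent of each other and of the plant. The estimator receives the packet if $\nu_k\gamma_k=1$, and the adversary intercepts it if $\nu_k\gamma^e_k=1$. The sensor sees the ACK $a_k=\nu_k\gamma_k\gamma_k^a$. Throughout,
$$0<\bar\lambda:=\lambda\lambda_a<1,\qquad 0<\lambda_e<1,\qquad \beta:=-\log(1-\lambda_e).$$

Fix $N\ge0$, and let $i_k$ be the minimum of $N$ and the time since the last ACK. The *reference policy* transmits at time $k+1$ with probability $\tau_{i_k}$, using fresh randomness. Here $\tau_0,\dots,\tau_N\in[0,1]$ and $\tau_N>0$. This class contains the policies optimized in [5, Sec. V], the threshold rules of [2] and, for $N=0$, random withholding as in [1].

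### B. Problem setup

A *key* $K$ is any random element independent of the plant and the channels. A *hack* chooses $\nu_k$ as a measurable function of
$$(K,\;y_{0:k},\;\nu_{1:k-1},\;a_{1:k-1}).$$
It has no access to $\gamma^e$, and every packet still contains $\hat x_k^s$. The adversary knows $K$, the hack, and the times and contents of its interceptions.

Let $P^e_k$ be the error covariance of the adversary's conditional-mean estimate, and put
$$J_e=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\operatorname{tr}\mathbb E(P^e_k).$$
Define $J_l$ in the same way for the legitimate estimator. Perfect secrecy means that $J_l<\infty$ and $J_e=\infty$.

A hack is **undetectable** if the process $(x_k,y_k,\nu_k,\nu_k\gamma_k,a_k)_k$ has the same law as under the reference policy. Such a hack meets the stealth constraint of [5] with tolerance zero at every detection horizon, and it leaves $J_l$ unchanged.

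**Problem 1.** Given the reference policy, decide whether some undetectable hack has $J_e<\infty$.

This adversary is not comparable with that of [5]. It has a key and the measurements, but it has neither a back channel nor a positive tolerance.

## III. Estimation performance before the intrusion

Under the reference policy, $i_k$ is an irreducible Markov chain. Write
$$\pi(\nu,a|i)=\tau(\nu|i)\,p(a|\nu),\qquad \tau(1|i)=\tau_i,\quad p(1|\nu)=\bar\lambda\nu .$$
Let $\mathcal E$ be the set of triples $e=(i,\nu,a)$ with $\pi(\nu,a|i)>0$. The next state $e^+$ is $0$ if $a=1$ and $\min(i+1,N)$ otherwise.

For $m\in[0,\infty)^{\mathcal E}$, let $|m|$ be its total mass, and let $m(i,\nu)$ and $m(i)$ be its marginals. Define $q(m)=\sum_i m(i,1)$ and
$$D_\nu(m)=\sum_{i,\nu}m(i,\nu)\log\frac{m(i,\nu)}{m(i)\tau(\nu|i)},\qquad
D_a(m)=\sum_{e}m(e)\log\frac{m(e)}{m(i,\nu)p(a|\nu)} .$$
Put $D=D_\nu+D_a$. The term $D_\nu$ measures how unusual the sensor's coins are, and $D_a$ does the same for the channel. Both are nonnegative, continuous, convex and positively homogeneous, and hence subadditive.

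Call $m$ *balanced* if $m(i)=\sum_{e:e^+=i}m(e)$ for every $i$. Let $\Omega$ be the compact set of balanced $m$ with $|m|=1$. On $\Omega$, the function $D$ vanishes only at the stationary occupation measure $\bar m$ of the reference policy.

The *count vector* of a time interval records how often each triple $(i_{k-1},\nu_k,a_k)$ occurs in it. It satisfies each balance equation up to an error of one.

**Lemma 1.** *Under the reference policy, given the past, an interval has count vector $m$ with probability at most $e^{-D(m)}$.*

*Proof.* The probability of a path with counts $m$ is $e^{-D(m)}$ times its probability under the kernel $m(i,\nu,a)/m(i)$. The latter probabilities sum to at most one. ∎

Let $\Lambda$ be the Perron root of the matrix
$$M_{ij}=\sum_{e=(i,\nu,a):\,e^+=j}\pi(\nu,a|i)\,e^{-\beta\nu}.$$
This matrix is irreducible and substochastic, and its last row sums to less than one. Hence $\Lambda<1$. Put
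$$h_0=-\tfrac12\log\Lambda,\qquad h_1=\log\rho .$$
By Perron–Frobenius theory, $h_0$ is continuous and strictly increasing in $\lambda_e$.

**Proposition 2.**

*i) Under the reference policy, $J_e<\infty$ if $h_1<h_0$, and $J_e=\infty$ if $h_1>h_0$. Also, $J_l<\infty$ if*
$$\rho^2(1-\tau_N\lambda)<1. \tag{2}$$

*ii) We have $2h_0=\min_{m\in\Omega}\{\beta q(m)+D(m)\}$, with a unique minimizer $m_0$. If $0<\tau_i<1$ for some $i$, then $D_\nu(m_0)>0$.*

*Proof.* See Appendix A. ∎

An undetectable hack that ignores the measurements cannot change $J_e$. The adversary's covariance is then $f^\eta(\bar P)$, where $\eta$ is the time since the last interception, and $\eta$ has its nominal law.

## IV. An undetectable malicious policy

### A. The secrecy exponent

For $h,H>0$, put $g(m)=2h|m|-\beta q(m)$ and define
$$\mu=\inf\Big\{\frac{D(m)}{H-D_\nu(m)}:\ m\in\Omega,\ g(m)\ge0,\ D_\nu(m)<H\Big\}, \tag{3}$$
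$$\Gamma(h,H)=\max_{m'\in\Omega}\big\{g(m')-D(m')-\mu D_\nu(m')\big\}. \tag{4}$$
We use the conventions $\inf\emptyset=\infty$ and $\infty\cdot0=0$. If $\mu=\infty$, then $g<0$ wherever $D_\nu=0$, so $\Gamma<0$.

Let $\mathsf H(h)$ be the sum of $\log|z|$ over the eigenvalues $z$ of $A$ with $|z|\ge e^h$.

**Theorem 3 (Loss of secrecy).** *If $h_1\ge h_0$ and $\Gamma(h_1,\mathsf H(h_0))<0$, then some undetectable hack has $\sup_k\operatorname{tr}\mathbb E(P_k^e)<\infty$.*

*Proof.* The hack is constructed below and analyzed in Appendix B. ∎

Without its last term, (4) equals $2(h-h_0)$. The following interpretation of that term is not used in the proofs. A blind guess of the unstable modes stays correct for $t$ steps with probability about $e^{-Ht}$. The hack arranges that the rare coin patterns which cause long outages occur only after correct guesses. Since the sensor does not know when an outage began, it must cover every costly starting time.

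The hardest pattern has two phases. The second, with length $T$ and frequencies $m'$, builds up the error. The first, with length $t$ and frequencies $m$ satisfying $g(m)\ge0$, makes each of its instants a costly start. The guesses cannot cover the first phase once $Ht>tD_\nu(m)+TD_\nu(m')$. The likeliest first phase of this kind has probability about $e^{-\mu TD_\nu(m')}$.

### B. Guesses drawn from the key

Set $h=h_1$ and $H=\mathsf H(h_0)$. A real change of basis splits (1) into two decoupled recursions. Let
$$z_k=Fz_{k-1}+\zeta_k\in\mathbb R^{n_F} \tag{5}$$
be the one that carries the eigenvalues of modulus at least $e^{h_0}$. Then $|\det F|=e^H$. We choose the basis so that $\vartheta:=\|F^{-1}\|<1$.

Fix a block length $b$, to be chosen in Appendix B. For a multiple $r$ of $b$, *block $r$* consists of the times $r+1,\dots,r+b$. For each block, the key contains independent variables $L_r$ and $U_r$. Here $\mathbb P(L_r=l)=2^{-l}$ for $l\ge1$, and $U_r$ is uniform on $[0,1)^{n_F}$. Define
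$$\mathcal L_r=L_rF^b(\mathbb Z^{n_F}+U_r),\qquad W_r=\sum_{j=1}^b\vartheta^j|\zeta_{r+j}|,\qquad l_r=\lceil2W_r\rceil+5 .$$
Block $r$ is a *hit* if $L_r=l_r$ and $z_{r+b}$ lies within distance one of $\mathcal L_r$. Otherwise it is a *miss*. The sensor knows which is the case at time $r+b$.

When $L_r\ge5$, a unit ball contains at most one point of $\mathcal L_r$. Let $v_F$ be the volume of that ball. Given the plant trajectory, the hits are independent, with probabilities
$$\theta_r=2^{-l_r}\,v_F\,l_r^{-n_F}e^{-Hb}\ \ge\ e^{-Hb-Bl_r}, \tag{6}$$
where $B>0$ depends only on $n_F$.

The adversary forms an estimate $\tilde z_k$ as follows. On an interception, it sets $\tilde z_k=z_k$. Otherwise it computes $F\tilde z_{k-1}$. If $k=r+b$ is the end of a block, it then moves this prediction to a nearest point of $\mathcal L_r$ in the norm $|F^{-b}\cdot|$. It does not need to know whether the block was a hit.

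### C. Scheduling by rank

Put
$$S_k=2hk-\beta\sum_{j=1}^k\nu_j,\qquad Z_k=\min\{S_r:\ r+b\le k,\ \text{block } r\text{ is a miss}\},$$
with $\min\emptyset=\infty$. Large values of $Z_k$ favor the adversary.

Let $\mathcal F_k$ be generated by the entire trajectory $(x_j,y_j)_{j\ge0}$ and by $(\nu_j,\gamma_j,\gamma_j^a)_{j\le k}$. The key is not included. Define
$$G_k(\ell)=\mathbb P(Z_k>\ell\mid\mathcal F_k).$$
The malware chooses $\nu_{k+1}$ in three steps, taking all fresh randomness from the key.

1. **Rank.** Draw $u_k$ uniformly between $\mathbb P(Z_k>z|\mathcal F_k)$ and $\mathbb P(Z_k\ge z|\mathcal F_k)$, evaluated at $z=Z_k$.
2. **Forecast.** If $\tau_{i_k}\in\{0,1\}$, set $\varphi=\tau(\cdot|i_k)$. Otherwise set $\varphi(1)=(n_1+1)/(n+2)$ and $\varphi(0)=1-\varphi(1)$. Here $n$ counts the earlier decisions made in state $i_k$ within the block containing $k+1$, and $n_1$ counts the transmissions among them.
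3. **Act.** By a fixed rule, pick an action $\nu^*$ with $\varphi(\nu^*)\ge\tau(\nu^*|i_k)>0$. If $u_k\le\tau(\nu^*|i_k)/\varphi(\nu^*)$, draw $\nu_{k+1}$ from $\varphi$. Otherwise set $\nu_{k+1}=1-\nu^*$.

Given $\mathcal F_k$, the rank $u_k$ is uniform on $[0,1]$. Therefore $\mathbb P(\nu_{k+1}=\nu^*|\mathcal F_k)=\tau(\nu^*|i_k)$, and **the hack is undetectable**.

The hack is also causal. The conditional law of $Z_k$ has finite support. It is updated by Bayes' rule after each action, and with the probability $\theta_r$ at time $r+b$. By induction, it depends only on $(y_{0:k},\nu_{1:k},a_{1:k})$.

## V. Limits of the attack and choice of the reference policy

### A. A lower bound for all hacks

**Theorem 4 (Survival of secrecy).** *Suppose that $\Gamma(h,\mathsf H(h))>0$ for some $h\in(0,h_1]$. Then there is $\kappa>0$ such that every undetectable hack satisfies $\operatorname{tr}\mathbb E(P^e_n)\ge e^{\kappa n}$ for all large $n$. The same holds for hacks that preserve only the law of $(\nu_k,a_k)_k$.*

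*Proof.* See Appendix C. ∎

Let $n_\rho$ be the number of eigenvalues of modulus $\rho$, and put $\Gamma^*=\Gamma(h_1,n_\rho h_1)$.

**Corollary 5 (Safety margin).** *If $h_1>(1+2/n_\rho)h_0$, then $\Gamma^*>0$ and every undetectable hack has $J_e=\infty$. In particular, $h_1>3h_0$ suffices.*

*Proof.* By Proposition 2, $g(m_0)-D(m_0)=2(h_1-h_0)>0$ and $D_\nu(m_0)\le D(m_0)\le2h_0$. Hence $n_\rho h_1-D_\nu(m_0)>n_\rho h_0$. Using $m_0$ in (3) gives $\mu\le2/n_\rho$. Using it in (4) gives $\Gamma^*\ge2(h_1-h_0)-4h_0/n_\rho>0$. Now apply Theorem 4. ∎

**Corollary 6 (Exact threshold).** *Suppose that every eigenvalue of $A$ has modulus $\rho$ or less than $\rho^{1/3}$.*

*i) An undetectable hack with $J_e<\infty$ exists if $\Gamma^*<0$, and none exists if $\Gamma^*>0$. The exponent $\Gamma^*$ is nonincreasing in $\lambda_e$ and vanishes for at most one value of $\lambda_e$.*

*ii) For a constant transmission probability $\tau\in(0,1)$, put*
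$$\alpha=1-\frac{d\big(\min\{\tau,\,2h_1/\beta\}\,\big\|\,\tau\big)}{n_\rho h_1}.$$
*Such a hack exists if $\alpha\le0$. For $\alpha>0$, it exists if*
$$\rho^{2\alpha}\big(1-\tau+\tau(1-\lambda_e)^\alpha\big)<1, \tag{7}$$
*and it does not exist if the left side exceeds one.*

*Proof.* See Appendix D. ∎

The factor in Corollary 5 cannot be reduced. Fix a constant $\tau$ and a plant whose eigenvalues all have modulus $\rho$, and let $\lambda_e\to1$. Then $h_0\to h_\infty:=-\frac12\log(1-\tau)$. If $n_\rho h_1>2h_\infty$, the logarithm of the left side of (7) tends to $2h_1-2(1+2/n_\rho)h_\infty$. So a hack succeeds for ratios $h_1/h_0$ arbitrarily close to $1+2/n_\rho$. These extreme examples violate (2): the adversary tracks a plant that the legitimate estimator, which has no key, cannot track.

### B. Which reference policies resist the hack

Assume (2). As $\lambda_e$ goes from $0$ to $1$, the root $\Lambda$ decreases from $1$ to $1-\tau_N<\rho^{-2}$. Hence there is a unique $\lambda_e^0\in(0,1)$ at which $h_0=h_1$. Without an intrusion, perfect secrecy holds below $\lambda_e^0$ and fails above it.

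**Theorem 7 (Only deterministic policies keep their threshold).** *Assume (2). No gap condition on the eigenvalues is needed.*

*i) If every $\tau_i$ is $0$ or $1$, then perfect secrecy holds under every undetectable hack for all $\lambda_e<\lambda_e^0$.*

*ii) If $0<\tau_i<1$ for some $i$, then there is $\lambda_e'<\lambda_e^0$ such that, for each $\lambda_e\in(\lambda'_e,\lambda_e^0)$, some undetectable hack has $J_e<\infty$.*

*Proof.* In case i), an undetectable hack agrees almost surely with the reference policy. The key is then independent of the plant and the interceptions, so it is useless.

For ii), take $h=h_1$ and let $\beta_0$ correspond to $\lambda_e^0$. At $\beta_0$, Proposition 2 gives $g-D\le0$ on $\Omega$, with equality only at $m_0$, where $D_\nu>0$. In particular, $g(\bar m)<0$.

Choose $\beta_1\in(0,\beta_0)$ at which $g(\bar m)$ is still negative. For $\beta\ge\beta_1$, the set $\{m\in\Omega:g(m)\ge0\}$ lies in a fixed compact set that excludes $\bar m$. On that set, $D$ is bounded away from zero. Since $\mathsf H$ is bounded, (3) with $H=\mathsf H(h_0)$ gives $\mu\ge\mu_1>0$ for all $\beta\in[\beta_1,\beta_0]$.

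At $\beta_0$ we have $\max_\Omega(g-D-\mu_1D_\nu)<0$. By continuity this persists for nearby $\beta$, and Theorem 3 applies. ∎

Lu et al. [5] arrived at deterministic reference policies through an extreme-point argument for their Stackelberg game. Theorem 7 gives an independent reason to use them, analogous to the cryptographic one in [7].

## VI. Numerical example

Take the plant of [5],
$$A=\begin{bmatrix}1.3&1\\0&1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},\qquad Q=0.01I,\qquad R=0.01,$$
with $\lambda=0.99$ and a constant transmission probability. Corollary 6 applies with $n_\rho=1$. Table I evaluates the closed-form thresholds. Condition (2) holds in each column.

**Table I.** Interception probability above which secrecy is lost.

| $\tau$ | 0.42 | 0.45 | 0.50 |
|---|---|---|---|
| No intrusion | 0.97 | 0.91 | 0.82 |
| Best undetectable hack | 0.87 | 0.83 | 0.77 |

For instance, let $\tau=0.45$ and $\lambda_e=0.85$. Then $\rho^2(1-\tau\lambda_e)\approx1.044$, so the reference policy is perfectly secret. However, $\alpha\approx0.757$ and the left side of (7) is about $0.978$. An undetectable hack therefore makes $J_e$ finite.

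Now let the same sensor observe two independent copies of this plant. The spectral radius is unchanged, but $n_\rho=2$ and $\alpha\approx0.879$. The left side of (7) is about $1.007$, so no undetectable hack succeeds.

## VII. Conclusions

A randomized schedule can lose perfect secrecy to keyed malware that receives no feedback from the eavesdropper and leaves the law of the legitimate system unchanged. We determined when this happens, up to one boundary value, for plants whose nondominant eigenvalues have modulus below $\rho^{1/3}$. For other plants, Theorems 3 and 4 may leave a gap, although Corollary 5 and Theorem 7 still apply. Closing that gap and finding the key rate that the hack needs remain open. The lower bound does not cover a back channel or a positive stealth tolerance.

## Appendix A: Proof of Proposition 2

Let $V>0$ be a right Perron vector of $M$.

i) Starting from state $i$, the probability of $n$ steps without an interception is $(M^n\mathbf 1)_i$. Comparing $\mathbf 1$ with $V$ shows that it lies between two constant multiples of $\Lambda^n$. The sequence $\operatorname{tr}f^n(\bar P)$ is nondecreasing and equals $\rho^{2n+o(n)}$. This proves the claims on $J_e$.

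After $N$ steps without a legitimate reception, the state is $N$. So $n\ge N$ such steps have probability at most $(1-\tau_N\lambda)^{n-N}$, which proves the claim on $J_l$.

ii) Define the irreducible kernel $\pi_0(\nu,a|i)=\pi(\nu,a|i)e^{-\beta\nu}V_{e^+}/(\Lambda V_i)$. For $m\in\Omega$, balance cancels the terms in $\log V$, so
$$\sum_em(e)\log\frac{m(e)}{m(i)\pi_0(\nu,a|i)}=D(m)+\beta q(m)-2h_0 .$$
The left side is nonnegative. It vanishes only at the stationary occupation measure $m_0$ of $\pi_0$, which has full support.

Put $\psi(v)=e^{-\beta}((1-\bar\lambda)v+\bar\lambda V_0)$. Let $v=V_i$ be the smallest entry of $V$. Row $i$ of $MV=\Lambda V$ gives $\Lambda v\ge(1-\tau_i)v+\tau_i\psi(v)$. Since $\Lambda<1$, we get $\psi(v)<v$. As $\psi$ has slope less than one, $\psi(V_j)<V_j$ for every $j$.

At a state with $0<\tau_i<1$, the odds of transmitting under $\pi_0$ are the reference odds multiplied by $\psi(V_j)/V_j$, where $j=\min(i+1,N)$. This factor is less than one, so $D_\nu(m_0)>0$. ∎

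## Appendix B: Proof of Theorem 3

The recursion complementary to (5) has spectral radius less than $e^{h_0}$. The plant and the interception times have their nominal joint law. So ordinary prediction from the last packet estimates that component with bounded mean-square error, as in Proposition 2. The conditional mean is at least as good as any other estimate. It therefore suffices to bound $\mathbb E|z_k-\tilde z_k|^2$.

For a block $r$ with $r+b\le k$, put
$$Y_{r,k}=\mathbf 1\{\text{block } r\text{ is a miss}\}\,e^{S_k-S_r}\le e^{2h(k-r)}.$$
We will choose $b$ and $\kappa>0$ so that
$$\mathbb EY_{r,k}\le c\,e^{-\kappa(k-r)}. \tag{8}$$

**Step 1: inequality (8) suffices.** Suppose that block $r$ is a hit, that $|z_t-\tilde z_t|\le1$ for some $t\in[r,r+b)$, and that nothing is intercepted in $(t,r+b]$. Let $z^*\in\mathcal L_r$ be within distance one of $z_{r+b}$. Then
$$|F^{-b}(z^*-F^{r+b-t}\tilde z_t)|\le2+W_r<L_r/2 .$$
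In this norm, distinct points of $\mathcal L_r$ are at least $L_r$ apart. Hence $\tilde z_{r+b}=z^*$, and the error at time $r+b$ is again at most one.

Let $t_0\le k$ be the time of the last interception. Let $r$ be the first block with $r+b>t_0$ that is a miss or ends after $k$. By the preceding paragraph, the error at time $\max(t_0,r)$ is at most one. Rounding at the end of block $r'$ moves the estimate by at most $\sqrt{n_F}\|F^b\|L_{r'}$. Therefore
$$|z_k-\tilde z_k|\le X_{r,k}\max_{0\le j\le k-r}\|F^j\|,$$
$$X_{r,k}=1+\sum_{r<j\le k}|\zeta_j|+\sqrt{n_F}\|F^b\|\sum_{r\le r'<k}L_{r'} .$$

The case $r+b>k$ contributes a bounded amount to the mean-square error. Otherwise block $r$ is a miss and nothing is intercepted in $(r+b,k]$. Given all variables other than $\gamma^e$, the latter event has probability at most $\exp(\beta b-\beta\sum_{r<j\le k}\nu_j)$. Since $F$ has spectral radius $e^h$,
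$$\mathbb E|z_k-\tilde z_k|^2\le c+c\sum_{r+b\le k}e^{\kappa(k-r)/4}\,\mathbb E(X_{r,k}^2Y_{r,k}). \tag{9}$$

Split each expectation according to whether $X_{r,k}^2\le e^{\kappa(k-r)/2}$. By (8), the first part is at most $ce^{-\kappa(k-r)/2}$. Every moment of $X_{r,k}$ grows polynomially in $k-r$. So Markov's inequality with a high enough moment gives the same bound for the second part. The right side of (9) is thus bounded in $k$.

**Step 2: a consequence of $\Gamma<0$.** There is $\delta>0$ for which count vectors have the following two properties.

(a) If $T=|m|\ge1/\delta$, then $\min\{g(m),0\}-D(m)\le-\delta T$.

(b) Let $T=|m|+|m'|\ge1/\delta$. If
$$g(m)\ge-\delta T\quad\text{and}\quad D_\nu(m)+D_\nu(m')\le H|m|+\delta T, \tag{10}$$
then $g(m')-D(m)-D(m')\le-\delta T$.

Suppose not. Let $\delta\to0$, divide the offending vectors by $T$, and pass to a convergent subsequence. The limits are balanced.

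A failure of (a) yields $m\in\Omega$ with $D(m)=0$ and $g(m)\ge0$. This forces $\Gamma\ge0$.

A failure of (b) yields $|m|+|m'|=1$ and
$$g(m)\ge0,\qquad D_\nu(m')\le H|m|-D_\nu(m),\qquad g(m')\ge D(m)+D(m').$$
If $m'=0$, then $D(m)=0$ and we are in the previous case. Assume $m'\ne0$. If $D_\nu(m')>0$, then $m/|m|$ is feasible in (3), so $D(m)\ge\mu D_\nu(m')$. This inequality also holds when $D_\nu(m')=0$. Using $m'/|m'|$ in (4) now gives $\Gamma\ge0$, a contradiction.

**Step 3: choice of $b$.** The $l_r$ are i.i.d. By convexity, for every $\sigma>0$,
$$\mathbb Ee^{\sigma W_r}\le\mathbb Ee^{\sigma|\zeta_1|\vartheta/(1-\vartheta)}<\infty . \tag{11}$$
Hence $\mathbb Ee^{\sigma l_r}$ is bounded uniformly in $b$. Take $\sigma=3B(2h+2)/\delta$, and choose $b$ so large that
$$\mathbb Ee^{\sigma l_r}\le e^b\qquad\text{and}\qquad(N+1)\log(b+1)\le\delta b/3 .$$
From now on, constants may depend on $b$. For a block $s$ and $T=k-s$, Markov's inequality gives
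$$\mathbb P\Big(B\sum_{s\le r'\le k-b}l_{r'}>\delta T/3\Big)\le e^{-(2h+1)T}. \tag{12}$$

Let $\Phi_j=\varphi(\nu_j)/\tau(\nu_j|i_{j-1})$, where $\varphi$ is the forecast used for $\nu_j$. Then $|\log\Phi_j|\le c$. Suppose a block contains $n$ decisions in a given randomized state, of which $n_1$ are transmissions. The product of their forecasts is
$$\frac1{(n+1)\binom n{n_1}}\ge\frac1{n+1}\Big(\frac{n_1}n\Big)^{n_1}\Big(\frac{n-n_1}n\Big)^{n-n_1}.$$
So a complete block with counts $m$ has $\sum\log\Phi_j\ge D_\nu(m)-\delta b/3$. An interval contains at most two incomplete blocks. By subadditivity, every interval with counts $m$ satisfies
$$\sum\log\Phi_j\ge D_\nu(m)-\delta|m|/3-c . \tag{13}$$

**Step 4: what a miss implies about the schedule.** Put $G'_j(\ell)=\mathbb P(Z_{j-1}>\ell|\mathcal F_j)$. Almost surely, $Z_{j-1}>\ell$ exactly when $u_{j-1}\le G_{j-1}(\ell)$. Bayes' rule gives
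$$G_j'(\ell)\ge\min\{1,\Phi_jG_{j-1}(\ell)\},\qquad G_{j-1}(\ell)=1\ \Rightarrow\ G'_j(\ell)=1. \tag{14}$$
Indeed, the first relation is an equality when $\nu_j=\nu^*$. For the other action it holds because every rank selects that action with probability at least $\varphi(1-\nu^*)$. The new channel variables are independent of $(Z_{j-1},\nu_j,\mathcal F_{j-1})$.

The pair $(L_r,U_r)$ is not used in choosing $\nu_1,\dots,\nu_{r+b}$. Hence
$$G_j(\ell)=\begin{cases}\theta_r\,G'_j(\ell)&\text{if } j=r+b\text{ for a block } r\text{ with }S_r\le\ell,\\ G'_j(\ell)&\text{otherwise.}\end{cases} \tag{15}$$
The process $S$ takes countably many values, so these relations hold almost surely for all such levels $\ell$ at once.

Suppose that block $r$ is a miss, $r+b\le k$ and $S_k>S_r$. Take $\ell=S_r$. Since $Z_j\le\ell$ for $j\ge r+b$, almost surely $G_k(\ell)<1$ and $G'_j(\ell)<1$ for all $j>r+b$.

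Let $j_0\le k$ be the last time with $G'_{j_0}(\ell)=1$. It exists because $G'_1(\ell)=1$, and it satisfies $j_0\le r+b$. By (14) and $G_k(\ell)<1$, we have $G_{j_0}(\ell)<1$. By (15), $j_0=s+b$ for a block $s\le r$ with $S_s\le\ell$.

After $j_0$, the minimum in (14) is always its second argument. Thus
$$1>G_k(\ell)\ge\prod_{\substack{s\le r'\le k-b\\ S_{r'}\le\ell}}\theta_{r'}\ \prod_{j=s+b+1}^k\Phi_j . \tag{16}$$

Let $t$ be the last time in $[r,k]$ with $S_t\le\ell$. Then $t<k$ and $S_t>\ell-2h$. Let $m$ and $m'$ be the count vectors of $(s,t]$ and $(t,k]$, and put $T=k-s$. Then
$$g(m)=S_t-S_s\ge-2h,\qquad S_k-S_r\le S_k-S_t=g(m'). \tag{17}$$
Every block in the first product of (16) starts in $[s,t]$. Taking logarithms and using (6) and (13), we obtain
$$D_\nu(m)+D_\nu(m')\le H|m|+\frac{\delta T}3+B\sum_{s\le r'\le k-b}l_{r'}+c . \tag{18}$$

**Step 5: proof of (8).** It suffices to consider large $k-r$. The process $(\nu_j,a_j)$ has its nominal law, so Lemma 1 applies. By that lemma and (a), the event $S_k\le S_r$ contributes at most $(k-r+1)^{|\mathcal E|}e^{-\delta(k-r)}$ to $\mathbb EY_{r,k}$.

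On the event $S_k>S_r$, we sum over the possible blocks $s\le r$ of Step 4. For each $s$, the event in (12) contributes at most $e^{-T}$. Outside that event, (17) and (18) imply (10), because $T\ge k-r$ is large.

There are at most $(T+1)^{2|\mathcal E|}$ pairs $(m,m')$, and each pair determines $t$. By Lemma 1, (17) and (b), each pair contributes at most $e^{g(m')-D(m)-D(m')}\le e^{-\delta T}$. Summing over $T\ge k-r$ proves (8) for any $\kappa<\min(1,\delta)$. ∎

## Appendix C: Proof of Theorem 4

Put $H=\mathsf H(h)$. In this appendix, (5) denotes the component of (1) with the eigenvalues of modulus at least $e^h$, again in a basis with $\|F^{-1}\|<1$. Let $\hat z_n$ be the same component of the adversary's estimate. The error $x_n-\hat x^s_n$ is independent of $y_{0:n}$, the key and the channels. Hence
$$\operatorname{tr}\mathbb E(P^e_n)\ge c\,\mathbb E|z_n-\hat z_n|^2 .$$

**Step 1: a density bound.** The noise in (5) excites every mode. Otherwise there would be a vector $v\ne0$ with $v^*A=zv^*$, $|z|>1$ and
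$$0=v^*(f(\bar P)-\bar P)v=(|z|^2-1)v^*\bar Pv+v^*Qv .$$
This contradicts the controllability of $(A,\sqrt Q)$.

The covariance of $z_{s+\Delta}-F^\Delta z_s$ is
$$F^\Delta\Big(\sum_{j=1}^\Delta F^{-j}\operatorname{Cov}(\zeta_1)(F^{-j})^\top\Big)(F^\Delta)^\top .$$
For $\Delta\ge n_F$, the middle matrix is bounded below by a fixed positive definite matrix. So this Gaussian vector has density at most $ce^{-H\Delta}$.

**Step 2: a rare set of schedules.** Since $\Gamma>0$, we have $\mu<\infty$. Take a maximizer $m'$ in (4) and a near-minimizer $m$ in (3). Take $\sigma$ slightly larger than $D_\nu(m')/(H-D_\nu(m))$. For some $\epsilon>0$,
$$\sigma D_\nu(m)+D_\nu(m')<\sigma H, \tag{19}$$
$$g(m')>\sigma D(m)+D(m')+4\epsilon,\qquad \sigma g(m)>-\epsilon . \tag{20}$$
These inequalities are strict. After mixing in a little of $\bar m$, we may assume that $m$ and $m'$ have full support.

Fix an integer $n_c\ge\beta\sigma/\epsilon$. For large $n$, put
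$$T=\Big\lfloor\frac n{1+\sigma}\Big\rfloor,\qquad\Delta=\Big\lfloor\frac{\sigma T}{n_c}\Big\rfloor,\qquad s_j=n-T-(n_c-j)\Delta\quad(0\le j\le n_c).$$
Then $0\le s_0=O(1)$.

Let $\tilde{\mathbb P}$ be the law of $(\nu_k,a_k)_{k\le n}$ that uses the kernel $m(i,\nu,a)/m(i)$ up to time $s_{n_c}$ and the kernel of $m'$ afterwards. By the ergodic theorem for finite chains, there is a set $\mathcal A$ of paths with $\tilde{\mathbb P}(\mathcal A)\to1$ and the following property. Uniformly on $\mathcal A$, each interval $(s_j,s_{j+1}]$ has counts $\Delta m+o(T)$, and $(s_{n_c},n]$ has counts $Tm'+o(T)$.

The hack preserves the law of $(\nu,a)$. Evaluating the likelihood ratio on $\mathcal A$ gives
$$\mathbb P(\mathcal A)\ge\exp\{-T(\sigma D(m)+D(m'))-o(T)\}. \tag{21}$$

**Step 3: good predictions are rarer than $\mathcal A$.** Let $\mathcal G_k$ be generated by the key, $y_{0:k}$ and all channel variables up to time $k$. Let $\hat z^{(j)}$ be the value that $\hat z_n$ would take with the actual data up to $s_j$ and no interception in $(s_j,n]$. It is $\mathcal G_{s_j}$-measurable. Define
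$$\mathcal H=\bigcap_{j<n_c}\Big\{\big|z_{s_{j+1}}-F^{-(n-s_{j+1})}\hat z^{(j)}\big|\le T+1\Big\},\qquad
\Psi=\prod_{k=1}^n\frac{\tilde{\mathbb P}(a_k|i_{k-1},\nu_k)}{p(a_k|\nu_k)} .$$

The $k$th factor of $\Psi$ has conditional mean one given $\mathcal G_{k-1}$ and $y_k$. So $\Psi\,d\mathbb P$ is a probability measure under which each $\zeta_k$ keeps its law and stays independent of $\mathcal G_{k-1}$. Under this measure, apply Step 1 to the events in $\mathcal H$, conditioning successively on $\mathcal G_{s_{n_c-1}},\dots,\mathcal G_{s_0}$. This gives
$$\mathbb E(\Psi\mathbf 1_{\mathcal H})\le\big(c(T+1)^{n_F}e^{-H\Delta}\big)^{n_c}=e^{-\sigma HT+o(T)} .$$

On $\mathcal A$, we have $\log\Psi=T(\sigma D_a(m)+D_a(m'))+o(T)$. Therefore
$$\mathbb P(\mathcal A\cap\mathcal H)\le\exp\{-T(\sigma H+\sigma D_a(m)+D_a(m'))+o(T)\}.$$
By (19) and (21), this is $o(\mathbb P(\mathcal A))$.

**Step 4: the resulting error.** For $s\le n$,
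$$F^{-(n-s)}z_n-z_s=\sum_{k=s+1}^nF^{-(k-s)}\zeta_k .$$
As in (11), the norm of this sum has exponential moments of every order, uniformly in $s$ and $n$. The probability that it exceeds $T$ for one of $s=s_1,\dots,s_{n_c}$ is therefore also $o(\mathbb P(\mathcal A))$.

It follows that, for large $n$, there are an index $j<n_c$ and an event $\mathcal B\subset\mathcal A$ with $\mathbb P(\mathcal B)\ge\mathbb P(\mathcal A)/(2n_c)$ on which
$$\big|F^{-(n-s_{j+1})}(z_n-\hat z^{(j)})\big|>1 .$$
The spectral radius of $F^{-1}$ is at most $e^{-h}$. Hence, on $\mathcal B$,
$$|z_n-\hat z^{(j)}|^2\ge\exp\{2h(n-s_{j+1})-o(T)\}.$$

There is no back channel, so $\gamma^e_{s_j+1},\dots,\gamma^e_n$ are independent of $(\nu_{1:n},z_n,\hat z^{(j)})$. Keeping only the event that nothing is intercepted in $(s_j,n]$ gives
$$\mathbb E|z_n-\hat z_n|^2\ge\mathbb E\Big[e^{-\beta\sum_{s_j<k\le n}\nu_k}\,|z_n-\hat z^{(j)}|^2\Big].$$
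On $\mathcal B$, the logarithm of the integrand is at least
$$-\beta\Delta+(n_c-j-1)\Delta\,g(m)+Tg(m')-o(T)\ \ge\ T(g(m')-2\epsilon)-o(T).$$
By (20) and (21), $\mathbb E|z_n-\hat z_n|^2\ge e^{2\epsilon T-o(T)}$. The theorem follows with $\kappa=\epsilon/(1+\sigma)$. ∎

## Appendix D: Proof of Corollary 6

i) If $\Gamma^*>0$, apply Theorem 4 with $h=h_1$. Suppose that $\Gamma^*<0$. Corollary 5 gives $h_1\le3h_0$. If $h_1<h_0$, the reference policy itself has $J_e<\infty$. Otherwise $h_1/3\le h_0\le h_1$, so $\mathsf H(h_0)=n_\rho h_1$ and Theorem 3 applies.

Increasing $\beta$ does not increase $g$ and does not decrease $\mu$. So $\Gamma^*$ is nonincreasing.

Suppose that $\Gamma^*=0$ at some $\beta$. Then $\mu<\infty$. Let $m'$ be a maximizer in (4). If $q(m')=0$, balance forces $m'$ to be the point mass at $(N,0,0)$. Replacing it by $(1-\epsilon)m'+\epsilon\bar m$ changes $g$ by $O(\epsilon)$, keeps $D_a=0$, and changes $D_\nu$ by $\bar m(N,1)\,\epsilon\log\epsilon+O(\epsilon)$. For small $\epsilon$ this increases the objective, which is impossible.

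Hence $q(m')>0$, and the same $m'$ shows that $\Gamma^*>0$ at every smaller $\beta$. There is thus at most one zero.

ii) For $N=0$, we have $D_\nu=d(q\|\tau)$, and $D_a$ can be made zero without changing $q$. The constraint $g\ge0$ reads $q\le2h_1/\beta$. Under this constraint, the least value of $d(q\|\tau)$ is $(1-\alpha)n_\rho h_1$.

If $\alpha\le0$, then $\mu=\infty$ and $\Gamma^*<0$. Otherwise $1+\mu=1/\alpha$, and
$$\alpha\Gamma^*=2\alpha h_1+\max_{0\le q\le1}\{-\alpha\beta q-d(q\|\tau)\}=2\alpha h_1+\log(1-\tau+\tau e^{-\alpha\beta}).$$
This is the logarithm of the left side of (7). ∎

## References

[1] A. Tsiamis, K. Gatsis, and G. J. Pappas, "State estimation with secrecy against eavesdroppers," *IFAC-PapersOnLine*, vol. 50, no. 1, 2017. arXiv:1612.04942.

[2] A. S. Leong, D. E. Quevedo, D. Dolz, and S. Dey, "Transmission scheduling for remote state estimation over packet dropping links in the presence of an eavesdropper," *IEEE Trans. Autom. Control*, vol. 64, no. 9, 2019.

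[3] J. M. Kennedy, J. J. Ford, and D. E. Quevedo, "Bayesian quickest change detection of an intruder in acknowledgments for private remote state estimation," arXiv:2207.08329, 2022.

[4] J. M. Kennedy, J. J. Ford, D. E. Quevedo, and F. Dressler, "Innovation-based remote state estimation secrecy with no acknowledgments," *IEEE Trans. Autom. Control*, 2024. arXiv:2212.08234.

[5] J. Lu, D. E. Quevedo, V. Gupta, and S. Dey, "Stealthy hacking and secrecy of controlled state estimation systems with random dropouts," *IEEE Trans. Autom. Control*, vol. 68, no. 1, pp. 31–46, 2023. Details cited here refer to the November 2020 version, arXiv:2011.03745.

[6] G. J. Simmons, "The prisoners' problem and the subliminal channel," in *Proc. CRYPTO*, 1983.

[7] M. Bellare, K. G. Paterson, and P. Rogaway, "Security of symmetric encryption against mass surveillance," in *Proc. CRYPTO*, 2014.

[8] A. Herzberg and Y. Kfir, "The chatty-sensor: A provably-covert channel in cyber physical systems," in *Proc. ACSAC*, 2019.

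[9] D. Han, Y. Mo, J. Wu, S. Weerakkody, B. Sinopoli, and L. Shi, "Stochastic event-triggered sensor schedule for remote state estimation," arXiv:1402.0599, 2014.

[10] L. Xu, Y. Mo, and L. Xie, "Remote state estimation with stochastic event-triggered sensor schedule in the presence of packet drops," arXiv:1810.03310, 2018.

[11] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "The value of timing information in event-triggered control," arXiv:1609.09594, 2016.

[12] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

[13] R. Zamir, S. Shamai, and U. Erez, "Nested linear/lattice codes for structured multiterminal binning," *IEEE Trans. Inf. Theory*, vol. 48, no. 6, 2002.

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[15] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, no. 2, 2004.
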